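# A Worst-Case Characterization of Compatible Quadratic Error Metrics for Policy Evaluation with General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Known worst-case bounds for temporal difference (TD) and residual gradient (RG) suggest that a policy evaluator must choose between accurate predictions and consistent ones. This paper determines when a choice between error metrics is forced. We study online prediction of returns on arbitrary bounded sequences, under any discount sequence with a finite first moment. The agent is scored, on the predictions it issues, by finitely many time-invariant quadratic metrics with positive and mildly smooth frequency weights. We find exactly which competitive ratios against linear predictors can be attained together, up to a sublinear additive term. The best common ratio for the hardest discount sequence is governed by Carleson's corona theorem. For two metrics it lies between $\cosh(B/2)$ and $O((1+B)^2e^B)$, where $B$ is the bounded-mean-oscillation norm of the log-ratio of their weights. For every convex discount sequence, squared prediction errors and squared temporal differences can both be kept within a factor 2 of optimal. No smaller constant works for that class, and no constant works for all nonnegative discount sequences.

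## 1. Introduction

A reinforcement-learning agent improves its behavior by estimating the rewards that lie ahead. For a fixed policy this task is called *policy evaluation*. Its two classical algorithms are *temporal difference* (Sutton, 1988) and *residual gradient* (Baird, 1995).

Li (2008) compared them without statistical assumptions, using two metrics: squared prediction error, for *accuracy*, and squared temporal difference, for *consistency*. His bounds favor TD on the first and RG on the second. On its weaker metric, each algorithm is guaranteed only a factor of order $(1-\gamma)^{-2}$ relative to the best linear predictor, where $\gamma$ is the discount factor. He left lower bounds open.

Behind this comparison lies a general question: *which error metrics can one predictor serve at the same time?* Multi-step errors provide many metrics besides these two. Returns may also have a finite horizon (De Asis et al., 2020) or non-geometric discounting (Fedus et al., 2019), in which case the scalar one-step Bellman equation is unavailable.

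We answer the question for time-invariant quadratic metrics and general discount sequences, under the regularity conditions of Section 2. All ratios are asymptotic. The agent may use its whole history, and temporal differences are computed from the predictions it actually issues.

- Theorem 3.1 gives the exact set of attainable ratios. The lower bound holds for every randomized algorithm, and a deterministic algorithm matches it.
- Theorem 3.2 identifies the ratio for the hardest discount sequence with an optimal constant in the corona problem. This ratio lies between an explicit number $\Gamma$ and $O(\Gamma^2\log^2(e\Gamma))$, however many metrics there are. The square is necessary.
- Theorem 3.3 shows that the conflict between two metrics is governed by the *mean oscillation* of their log-ratio. This can stay bounded while their condition number diverges.
- Theorems 3.4 and 3.5 give ratios that do not depend on the horizon for prediction errors and temporal differences.

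## 2. Preliminaries

Throughout, $\zeta$ ranges over the unit circle and $z$ over the open unit disc. Integrals over the circle use normalized arc length. We identify a sequence $e$ with $e(\zeta)=\sum_te_t\zeta^t$, so products are convolutions. For sequences, $\|\cdot\|$ is the $\ell_2$-norm.

The bounded analytic functions on the disc form the space $H^\infty$. Each $F\in H^\infty$ is a causal filter: $(Fe)_t=\sum_{l\ge0}F_le_{t-l}$. Its adjoint on $\ell_2^+=\ell_2(\{0,1,\dots\})$ is
$$(F^*v)_i=\sum_{l\ge0}\overline{F_l}\,v_{i+l}.$$
We use three standard facts (see Garnett, 2007). First, $(FG)^*=F^*G^*$. Second, a closed subspace invariant under the backward shift $(v_0,v_1,\dots)\mapsto(v_1,v_2,\dots)$ is invariant under every $F^*$. Third, $v^z=(1,\bar z,\bar z^2,\dots)$ satisfies $F^*v^z=\overline{F(z)}\,v^z$.

The Poisson average at $z$ and the corresponding geometric mean are
$$P_z[\phi]=\int\phi(\zeta)\,\frac{1-|z|^2}{|\zeta-z|^2},\qquad G_z(\psi)=\exp P_z[\log\psi].$$
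Suppose $\psi$ is bounded above and away from zero, and is *even*, meaning $\psi(\bar\zeta)=\psi(\zeta)$. Its *spectral factor* $F_\psi$ has real coefficients and satisfies $F_\psi,1/F_\psi\in H^\infty$, $F_\psi(0)>0$, $|F_\psi(\zeta)|^2=\psi(\zeta)$, and $|F_\psi(z)|^2=G_z(\psi)$.

### 2.1. The Learning Model

We extend the model of Schapire and Warmuth (1996). At each time $t=1,\dots,T$, the agent sees $\mathbf x_t\in\mathbb R^k$ with $\|\mathbf x_t\|\le1$, issues a real prediction $\hat y_t$, and then sees a reward $r_t\in[-1,1]$. Rewards after time $T$ are zero. The data are otherwise arbitrary.

A *discount sequence* is a real sequence $h=(h_0,h_1,\dots)$ with $h_0=1$ and $\sum_ii|h_i|<\infty$. The return and the prediction error are
$$y_t=\sum_{i\ge0}h_ir_{t+i},\qquad e_t=y_t-\hat y_t,$$
with $e_t=0$ outside $\{1,\dots,T\}$. Geometric discounting is $h_i=\gamma^i$.

A *metric* is a strictly positive, continuous, even function $\psi$ on the circle whose Fourier coefficients satisfy $\sum_i|i||\hat\psi_i|<\infty$. It assigns the loss
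$$\|e\|_\psi^2=\int|e|^2\psi=\sum_{s,t}\hat\psi_{t-s}e_se_t .$$
If $\psi=|F|^2$ for a filter $F$ with real coefficients, this equals $\sum_{t\in\mathbb Z}(\sum_iF_ie_{t+i})^2$. There are three main examples.

- The *prediction error* has $\psi=1$.
- If $h(z)$ has no zero in the closed disc, put $F=1/h$. Returns then obey the Bellman equation $\sum_iF_iy_{t+i}=r_t$. The *temporal difference* is $r_t-\sum_iF_i\hat y_{t+i}$, and its metric is $\psi=|h|^{-2}$. The smoothness condition follows from Wiener's lemma and differentiation. Geometric discounting gives the familiar $r_t+\gamma\hat y_{t+1}-\hat y_t$.
- A *bootstrapped error* is $e_t-\sum_{i\ge1}q_ie_{t+i}$, where $q_i\ge0$, $\sum_iq_i<1$, and $\sum_iiq_i<\infty$. This class contains the prediction error and the usual $n$-step and $\lambda$-return errors.

The sum over $\mathbb Z$ includes start-up terms with $t\le0$. In these examples they contribute only $O(\max_te_t^2)$.

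### 2.2. Previous Work

Worst-case bounds on prediction error under geometric discounting were obtained by Schapire and Warmuth (1996) and by Forster and Warmuth (2003). Li (2008) added temporal differences and RG. Sun and Bagnell (2015, 2016) extended the prediction guarantees to stable no-regret learners and to mirror descent. Scherrer (2010) compared the TD and Bellman-residual solutions in Markov chains. These works do not characterize the joint guarantees available to an arbitrary algorithm.

Li evaluates both predictions in a temporal difference with the same weight vector. By his Lemma A.1, that quantity agrees with ours up to a factor $1+O(\eta)$ for TD\*(0) and RG with step-size $\eta$. For general algorithms the two differ, and our results concern only the definition above.

Omniprediction (Gopalan et al., 2022) also serves several losses with one predictor, but allows separate post-processing for each loss. Here every metric scores the same predictions.

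Several of our tools come from other areas. Combining estimates through filters that sum to one is complementary filtering (Higgins, 1975), and spectral factorization appears in competitive control (Goel & Hassibi, 2023). Passing from weighted sums of objectives to simultaneous guarantees is Blackwell's (1956) idea. Lemma A.2 is a form of the Toeplitz corona theorem (Arveson, 1975), with its usual proof. Bounded mean oscillation of a log-ratio is known to characterize interpolation between weighted Hardy spaces (Cwikel et al., 1992; Kislyakov & Xu, 1994), which is the analytic counterpart of Theorem 3.3. Our contribution is the exact equivalence between these analytic problems and adversarial policy evaluation, together with its consequences.

### 2.3. Algorithm

Fix metrics $\psi_1,\dots,\psi_m$ and target ratios $\alpha_1,\dots,\alpha_m>0$. For a probability vector $\theta$, let $\psi_\theta=\sum_j\theta_j\psi_j$. We abbreviate the subscripts $\psi_j$ and $\psi_\theta$ to $j$ and $\theta$.

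The algorithm BLEND keeps one weight vector $\mathbf w_j$ per metric, initially zero, and a probability vector $\theta$, initially uniform. It divides time into consecutive blocks $I_1,\dots,I_J$ of length $L$, the last possibly shorter. At the start of block $b$ it chooses real polynomials $\tilde M_1,\dots,\tilde M_m$ of degree less than $n$. They depend on $\theta$ and are specified in Subsection 3.3.

Let $r^b_t=r_t$ and $a^b_{j,t}=\mathbf w_j^\top\mathbf x_t$ for $t\in I_b$, and let both vanish elsewhere. Put $\tilde N=1-\sum_j\tilde M_j$. For $i\in\mathbb Z$, put $c_i=\sum_l\tilde N_lh_{l+i}$, where $h$ vanishes at negative indices. Define
$$p^b_t=\sum_j(\tilde M_ja^b_j)_t+\sum_{i\ge1}c_{-i}\,r^b_{t-i},\qquad t\in\mathbb Z. \tag{1}$$
For $t\in I_b$, BLEND issues $\hat y_t=p^b_t$. This uses only data already observed.

When the block ends, the sequence $y^b_t=\sum_ih_ir^b_{t+i}$ is known for all $t\in\mathbb Z$. With $\eta=1/(L\sqrt J)$, BLEND makes two updates.

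- It multiplies $\theta_j$ by $\exp(\eta\Delta_j^b)$ and renormalizes, where $\Delta^b_j=\|y^b-p^b\|_j^2-\alpha_j\|y^b-a^b_j\|_j^2$.
- It updates $\mathbf w_j$ by a gradient step of size $\eta$ on $\|y^b-a_j^b\|_j^2$, followed by projection onto the unit ball.

## 3. Main Results

We first define the criterion, then derive matching lower and upper bounds, and finally evaluate them. Technical lemmas are deferred to the appendix.

### 3.1. Evaluation Criterion

Let $\ell_j=\|e\|_j^2$ be the agent's loss, and let $\ell_j^{\mathbf u}$ be the loss of the predictions $\mathbf u^\top\mathbf x_t$. Call $\alpha=(\alpha_1,\dots,\alpha_m)$ *attainable* if, for every dimension $k$, some algorithm guarantees
$$\mathbb E\,\ell_j\le\alpha_j\,\ell_j^{\mathbf u}+o(T) \tag{2}$$
uniformly over data sequences, indices $j$, and $\|\mathbf u\|\le1$. The algorithm may randomize and may know $T$, $h$, and the metrics. Note that the best $\mathbf u$ can differ from one metric to another.

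The answer involves two objects. The *tail space* $K_h\subseteq\ell_2^+$ is the closed complex span of the sequences $(h_s,h_{s+1},\dots)$ for $s\ge0$. The *completion cost* of $v\in\ell_2^+$ is
$$Q_\psi(v)=\min\{\|e\|_\psi^2:\ e\in\ell_2(\mathbb Z),\ e_{-i}=v_i\text{ for all }i\ge0\}.$$
Lemma A.1 shows that $Q_\psi(v)=\|F_\psi^*v\|^2$.

To interpret them, suppose unexpected information about present and future rewards arrives just after the prediction at time 0. It induces an error pattern $v\in K_h$ in the predictions already made. The agent can adjust only its later predictions, and $Q_\psi(v)$ is the least loss it can then achieve. We will show that attainability is equivalent to
$$Q_\theta(v)\le\sum_j\theta_j\alpha_jQ_j(v)\qquad\text{for all }v\in K_h \tag{3}$$
holding for every probability vector $\theta$.

### 3.2. A Lower Bound for All Algorithms

Suppose $\alpha$ is attainable. The forms in Eqn 3 are continuous and have real coefficients. It therefore suffices to prove Eqn 3 for $v_i=\sum_{s\ge0}\rho_sh_{i+s}$, where $\rho$ is real and finitely supported on $s\ge0$.

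Put $Y_t=\sum_ih_i\rho_{t+i}$, so that $Y_{-i}=v_i$. Fix $\varepsilon>0$. For each $j$, choose a real sequence $E^j$ that has $E^j_{-i}=v_i$ for $i\ge0$, has finitely many nonzero entries at positive times, and satisfies
$$\|E^j\|_j^2\le Q_j(v)+\varepsilon .$$
For some $d$, the sequence $\rho$ is supported on $\{0,\dots,d\}$ and every $A^j=Y-E^j$ is supported on $\{1,\dots,d\}$.

Take independent uniform signs $\xi_1,\dots,\xi_{T-d}$, let $k=m$, and generate the data
$$r_t=\sum_s\xi_s\rho_{t-s},\qquad x_{t,j}=\sum_s\xi_sA^j_{t-s}.$$
A common rescaling, independent of $T$, enforces the bounds on rewards and inputs. It cancels from the final inequality, so we suppress it.

The $j$th unit vector $\mathbf u_j$ has error $\sum_s\xi_sE^j_{t-s}$ at times $1\le t\le T$. Since the signs are orthonormal,
$$\mathbb E\,\ell_j^{\mathbf u_j}=T\|E^j\|_j^2+o(T). \tag{4}$$

Now let $e$ be the algorithm's error, which has a finite second moment by Eqn 2. Its prediction at time $t$ is independent of $\xi_s$ whenever $s\ge t$. Hence $\mathbb E[\xi_se_t]=v_{s-t}$ for $1\le t\le s$. Bessel's inequality and shift invariance give
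$$\mathbb E\|e\|_\theta^2\ \ge\ \sum_s\big\|\mathbb E[\xi_se]\big\|_\theta^2\ \ge\ \sum_{s=1}^{T-d}Q_\theta(v_0,\dots,v_{s-1},0,\dots)\ =\ TQ_\theta(v)+o(T). \tag{5}$$

Apply Eqn 2 with $\mathbf u=\mathbf u_j$, average over the signs, and sum with weights $\theta_j$. Eqns 4 and 5 yield $Q_\theta(v)\le\sum_j\theta_j\alpha_j(Q_j(v)+\varepsilon)$. Letting $\varepsilon\to0$ proves Eqn 3.

### 3.3. A Matching Upper Bound

By Lemma A.2, Eqn 3 provides, for each strictly positive $\theta$, filters $M_j\in H^\infty$ with real coefficients such that
$$\sum_j\frac{|M_j|^2}{\alpha_j\theta_j\psi_j}\le\frac1{\psi_\theta}\ \text{ a.e.},\qquad\Big(1-\sum_jM_j\Big)^{*}h=0. \tag{6}$$
We now assume only that such filters exist. Run BLEND with their Fejér means, whose coefficients are $\tilde M_{j,l}=(1-l/n)_+M_{j,l}$. Implied constants in this subsection depend only on $h$, the metrics, and $\alpha$.

Consider one block and write $\epsilon_j=y^b-a_j^b$, so that $\|\epsilon_j\|=O(\sqrt L)$. Since $(\tilde Ny^b)_t=\sum_{i\in\mathbb Z}c_ir^b_{t+i}$, Eqn 1 gives
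$$y^b-p^b=\sum_j\tilde M_j\epsilon_j+\nu,\qquad\nu_t=\sum_{i\ge0}c_ir^b_{t+i}.$$
Lemma A.3(2) implies $\|\nu\|=O(\sqrt{L/n})$. By Cauchy–Schwarz at each point of the circle and Lemma A.3(1),
$$\psi_\theta\Big|\sum_j\tilde M_j\epsilon_j\Big|^2\le\big(1+O(n^{-1/2})\big)\sum_j\alpha_j\theta_j\psi_j|\epsilon_j|^2 .$$
Integrating and accounting for $\nu$, we obtain
$$\sum_j\theta_j\Delta_j^b\le O(Ln^{-1/2}),\qquad|\Delta_j^b|=O(L). \tag{7}$$

For gains in $[-D,D]$, exponential weights has regret at most $(\log m)/\eta+\eta JD^2/2$ (Cesa-Bianchi & Lugosi, 2006). Eqn 7 therefore implies, for every $j$,
$$\sum_b\|y^b-p^b\|_j^2\le\alpha_j\sum_b\|y^b-a_j^b\|_j^2+O\big(JLn^{-1/2}+L\sqrt J\big). \tag{8}$$

The block loss of $\mathbf w_j$ is convex, with gradient norm $O(L)$ on the unit ball. For gradients of norm at most $D$, projected gradient descent has regret at most $1/(2\eta)+\eta JD^2/2$ (Zinkevich, 2003). Let $a^b_{\mathbf u}$ equal $\mathbf u^\top\mathbf x_t$ on $I_b$ and zero elsewhere. Then
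$$\sum_b\|y^b-a_j^b\|_j^2\le\sum_b\|y^b-a_{\mathbf u}^b\|_j^2+O(L\sqrt J). \tag{9}$$

It remains to join the blocks. The sequence $y^b$ differs from the restriction of $y$ to $I_b$ by at most $2\sum_ii|h_i|$ in $\ell_1$. Eqn 6 gives $|M_j|^2\le\alpha_j$, so the coefficients of $\tilde M_j$ have $\ell_1$-norm $O(\sqrt n)$. Thus $|p_t^b|=O(\sqrt n)$, and $p^b$ has fewer than $n$ nonzero entries outside $I_b$.

By Lemma A.4, the left side of Eqn 8 is $\ell_j+O(Jn^2)$, and the sum on the right side of Eqn 9 is $\ell_j^{\mathbf u}+O(J)$. Altogether,
$$\ell_j\le\alpha_j\ell_j^{\mathbf u}+O\big(Jn^2+JLn^{-1/2}+L\sqrt J\big).$$
Choosing $n=\lceil T^{2/7}\rceil$ and $L=\lceil T^{5/7}\rceil$ completes the proof of the characterization.

**Theorem 3.1.** *For any discount sequence $h$, metrics $\psi_1,\dots,\psi_m$, and positive $\alpha$, the following are equivalent.*

1. *The vector $\alpha$ is attainable.*
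2. *Eqn 3 holds for every probability vector $\theta$.*
3. *For every strictly positive probability vector $\theta$, Eqn 6 has a solution in $H^\infty$ with real coefficients.*

*When they hold, BLEND guarantees $\ell_j\le\alpha_j\ell_j^{\mathbf u}+O(T^{6/7})$ on every sequence, for all $j$ and $\|\mathbf u\|\le1$. The implied constant depends on $h$, the metrics, and $\alpha$, but not on $k$.*

The geometry of the comparator class enters only through Eqn 9. Suppose instead that $\max_i|x_{t,i}|\le1$ and that $\mathbf u$ ranges over the simplex. Exponentiated gradient (Kivinen & Warmuth, 1997) then gives Eqn 9 with regret $O(L\sqrt{J\log k})$. The same ratios therefore hold against any finite class of bounded, possibly nonlinear, predictors.

### 3.4. The Hardest Discount Sequence

Let $R(h)$ be the least attainable common ratio $\alpha_1=\dots=\alpha_m$. Keeping the metrics fixed, let $R^*=\sup_hR(h)$. By Theorem 3.1,
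$$R(h)=\sup_\theta\ \sup_{0\ne v\in K_h}\frac{\|F_\theta^*v\|^2}{\sum_j\theta_j\|F_j^*v\|^2}. \tag{10}$$
Substituting $v=v^z$ leads to the explicit quantities
$$\Gamma_z=\sup_\theta\frac{G_z(\sum_j\theta_j\psi_j)}{\sum_j\theta_jG_z(\psi_j)},\qquad\Gamma=\sup_{|z|<1}\Gamma_z .$$
Thus $R(h)\ge\Gamma_z$ whenever $v^z\in K_h$. Under geometric discounting $K_h$ is the line through $v^\gamma$, so $R(h)=\Gamma_\gamma$. In general $K_h$ is infinite-dimensional, and we need the following result.

*Corona theorem* (Carleson, 1962; this estimate is due to Uchiyama, see Treil & Wick, 2005). There is an absolute constant $C_0$, independent of $m$, with the following property. If $f_1,\dots,f_m\in H^\infty$ satisfy $0<\delta^2\le\sum_j|f_j|^2\le1$ on the disc, then some $g_j\in H^\infty$ satisfy $\sum_jf_jg_j=1$ and $(\sum_j|g_j|^2)^{1/2}\le C_0\delta^{-2}\log(e/\delta)$.

**Theorem 3.2.** *For strictly positive $\theta$, let $f_j=\sqrt{\theta_j}\,F_j/F_\theta$. Then*
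$$R^*=\sup_\theta\ \inf\Big\{\sup_z\sum_j|g_j(z)|^2:\ g_j\in H^\infty,\ \sum_jf_jg_j=1\Big\}, \tag{11}$$
*and*
$$\Gamma\le R^*\le C_0^2\,\Gamma^2\log^2(e\Gamma).$$
*Every power law $h_i=(1+i)^{-\sigma}$ with $\sigma>2$ has $R(h)=R^*$. The ratios for undiscounted finite-horizon returns converge to $R^*$ as the horizon grows.*

*Proof.* The tail space of the undiscounted $H$-step return consists of all sequences supported on $\{0,\dots,H-1\}$. These spaces increase to a dense subspace of $\ell_2^+$. Hence $R^*$ is given by Eqn 10 with $\ell_2^+$ in place of $K_h$. This proves the last claim, and also $R^*\ge\Gamma$.

A power law has the form $h_i=\int_0^1\gamma^i\,d\mu(\gamma)$, where $\mu$ has density proportional to $(\log(1/\gamma))^{\sigma-1}$. If $v$ is orthogonal to $K_h$, all moments of the finite measure $v(\gamma)\,d\mu(\gamma)$ vanish. This forces $v=0$, so $K_h=\ell_2^+$ and $R(h)=R^*$.

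For this $h$, a filter whose adjoint annihilates $h$ has an adjoint that annihilates every tail of $h$, so the filter is zero. The second condition of Eqn 6 thus reads $\sum_jM_j=1$. Substitute $M_j=f_jg_j$, noting that $f_j$ is invertible in $H^\infty$. For a common ratio $\alpha$, the first condition becomes $\sum_j|g_j|^2\le\alpha$. A complex solution can be made real by averaging $g_j(z)$ with $\overline{g_j(\bar z)}$. Theorem 3.1 now gives Eqn 11.

Finally, $\sum_j|f_j|^2=1$ on the circle, so the sum is at most 1 on the disc. There it equals $\sum_j\theta_jG_z(\psi_j)/G_z(\psi_\theta)\ge1/\Gamma$. Apply the corona theorem with $\delta^2=1/\Gamma$. □

For two metrics, put $\phi=\log(\psi_2/\psi_1)$ and define
$$B_z=P_z\big[\,|\phi-P_z[\phi]|\,\big],\qquad B=\sup_{|z|<1}B_z .$$
The number $B$ is the conformally invariant form of the bounded-mean-oscillation (BMO) norm of $\phi$.

**Theorem 3.3.** *For any two metrics, $\cosh(B_z/2)\le\Gamma_z\le e^{B_z/2}$ at every $z$. Consequently,*
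$$\cosh(B/2)\ \le\ R^*\ \le\ C_0^2(1+B)^2e^B .$$
*In particular, a collection of pairs of metrics has uniformly bounded $R^*$ if and only if its log-ratios are uniformly bounded in BMO.*

*Proof.* With $c=\log(\theta_2/\theta_1)$, we have
$$\psi_\theta=2\sqrt{\theta_1\theta_2\psi_1\psi_2}\,\cosh\frac{\phi+c}2 .$$
Using the same identity for the two geometric means gives
$$\log\Gamma_z=\sup_{c\in\mathbb R}\Big\{P_z\Big[\log\cosh\frac{\phi+c}2\Big]-\log\cosh\frac{P_z[\phi]+c}2\Big\}.$$
Since $\log\cosh$ is 1-Lipschitz, this is at most $B_z/2$. Taking $c=-P_z[\phi]$ and applying Jensen's inequality shows that it is at least $\log\cosh(B_z/2)$. Theorem 3.2 gives the rest. □

### 3.5. Prediction Errors and Temporal Differences

We return to accuracy and consistency. Call $h$ *convex* if $h_{i-1}-2h_i+h_{i+1}\ge0$ for all $i\ge1$. Geometric sequences, their mixtures, and the power laws above are convex.

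**Theorem 3.4.** *Let $h$ be a discount sequence, and take $\psi_1=1$ and $\psi_2=|h|^{-2}$.*

1. *If $h$ is convex, then $R(h)\le2$. The supremum over convex $h$ is exactly 2.*
2. *If $h$ is nonincreasing and $h_1<1$, then $R(h)\le10$.*
3. *Over nonnegative $h$ without zeros in the closed disc, $R(h)$ is unbounded.*

*In the first two cases $h$ has no zero in the closed disc, so $\psi_2$ is well defined.*

*Proof.* The lower bounds are proved in Section 4. For the upper bounds, we solve Eqn 6 with $M_1+M_2=1$. Writing $s=\sqrt{\theta_2/\theta_1}$, we need
$$\big(1+|s/h|^2\big)\Big(|M_1|^2+\frac{|M_2|^2}{|s/h|^2}\Big)\le\alpha. \tag{12}$$

Suppose $h$ is convex, and let $\Phi_n(\zeta)=\sum_i(1-|i|/n)_+\zeta^i\ge0$ be the Fejér kernel. Summing by parts twice gives
$$2\operatorname{Re}h-1=\sum_{n\ge1}n(h_{n-1}-2h_n+h_{n+1})\Phi_n\ge0 .$$
Hence $\operatorname{Re}h\ge1/2$ on the closed disc, and $U=s/h$ has positive real part. Take
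$$M_1=\frac1{1+U},\qquad M_2=\frac U{1+U}.$$
The left side of Eqn 12 is $2(1+|U|^2)/|1+U|^2\le2$.

In the second case,
$$(1-z)h(z)=\sum_{i\ge1}(h_{i-1}-h_i)(1-z^i)$$
has positive real part on the closed disc except at $z=1$. So does $1-z$, and $h(1)>0$. Thus $h$ never takes a value in $(-\infty,0]$, and the principal root $U=(s/h)^{1/2}$ has positive real part. Take
$$M_1=\frac{1+3U}{(1+U)^3},\qquad M_2=\frac{U^2(3+U)}{(1+U)^3}.$$
The left side of Eqn 12 is
$$\frac{1+|U|^4}{|1+U|^4}\cdot\frac{10+10|U|^2+12\operatorname{Re}U}{|1+U|^2}\le10 .\qquad\square$$

The corona theorem also handles arbitrarily many notions of consistency at once.

**Theorem 3.5.** *Every finite set of bootstrapped-error metrics has $\Gamma\le16$. Hence one absolute constant is an attainable common ratio for every such set and every discount sequence.*

*Proof.* Each metric has a spectral factor $F(z)=1-\sum_iq_iz^i$. Since
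$$\sum_iq_i(1-|z|^i)\le1-\sum_iq_i|z|^i\le|F(z)|,$$
we have
$$|F(\zeta)-F(z)|\le|\zeta-z|\sum_iq_i\frac{1-|z|^i}{1-|z|}\le\frac{|\zeta-z|}{1-|z|}\,|F(z)| .$$
Also $|\zeta-z|\ge1-|z|$. It follows that
$$\psi_\theta(\zeta)\le\frac{4|\zeta-z|^2}{(1-|z|)^2}\sum_j\theta_jG_z(\psi_j).$$
Take geometric means and use $G_z(|\zeta-z|^2)=(1-|z|^2)^2$. This gives $\Gamma_z\le4(1+|z|)^2\le16$, and Theorem 3.2 applies. □

### 3.6. Discussions

Table 1 compares Theorem 3.4 with the earlier upper bounds.

*Table 1.* Simultaneous asymptotic competitive ratios. The first two rows are from Li (2008).

| Algorithm | Discount sequence | Prediction error | Temporal difference |
|---|---|---|---|
| TD\*(0) | geometric | $\frac1{1-\gamma^2}$ | $\frac{(1+2\gamma)^2}{(1-\gamma)^2}$ |
| RG | geometric | $\frac{(1+2\gamma)^2}{(1-\gamma)^2}$ | $1$ |
| BLEND | convex | $2$ | $2$ |
| BLEND | nonincreasing, $h_1<1$ | $10$ | $10$ |

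Theorem 3.3 explains why the horizon disappears. An analysis through extreme eigenvalues pays for the *range* of $\phi$. For $\phi=\log|1-\gamma\zeta|^2$, the range is $2\log\frac{1+\gamma}{1-\gamma}$, which diverges as $\gamma\to1$. An optimal algorithm pays only for mean oscillation.

Mean oscillation can be bounded through phase. Suppose $|\operatorname{Im}\log(F_2/F_1)|\le A$ on the disc, and let $\Psi$ be this logarithm minus its value at $z$. Then $P_z[\Psi^2]=0$, so
$$P_z[(\operatorname{Re}\Psi)^2]=P_z[(\operatorname{Im}\Psi)^2]\le A^2 .$$
As $\phi-P_z[\phi]=2\operatorname{Re}\Psi$, we get $B\le2A$. In particular, if $F_2/F_1$ is a constant times $d$ factors $(1-az)^{\pm1}$ with $|a|<1$, then $B\le\pi d$. The ratio is then bounded in terms of $d$ alone, however slowly the filters decay.

These ratios come at a cost. BLEND stores recent rewards and predictions, and its output is not a fixed function of the current input. Our bound on its additive term depends on the horizon and grows faster than the $\sqrt T$ terms of TD and RG.

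## 4. Examples

Three examples establish the remaining lower bounds.

**Two time scales force the factor 2.** Let $h_i=(1-\varepsilon)\gamma^i+\varepsilon\beta^i$, where $0<\beta<\gamma<1$ and $0<\varepsilon<1$. This sequence is convex, and $v^\beta\in K_h$. So $R(h)\ge\Gamma_\beta$ for the metrics of Theorem 3.4.

Let $\varepsilon\to0$ and then $\gamma\to1$. The metric $|h|^{-2}$ tends uniformly to $|1-\zeta|^2$, and $G_\beta(|h|^{-2})=|h(\beta)|^{-2}$ tends to $(1-\beta)^2$. Choose $\theta_2/\theta_1=\beta/(1-\beta)^2$ and note that
$$1+\frac{\beta|1-\zeta|^2}{(1-\beta)^2}=\frac{|1-\beta\zeta|^2}{(1-\beta)^2}.$$
The geometric mean of this function at $\beta$ is $(1+\beta)^2$. The quotient defining $\Gamma_\beta$ therefore tends to $(1+\beta)^2/(1+\beta)=1+\beta$. Letting $\beta\to1$ completes Theorem 3.4(1).

**Nonnegative discounting can force any factor.** Fix $\gamma\in(0,1)$ and let $h(z)=(1-\gamma z)^{-d}$. Its coefficients $\binom{i+d-1}{i}\gamma^i$ are positive. Applying the map $(v_i)\mapsto(v_{i+1}-\gamma v_i)$ to $h$ a total of $d-1$ times leaves a nonzero multiple of $v^\gamma$. Hence $v^\gamma\in K_h$.

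Here $\phi=2d\log|1-\gamma\zeta|$, so $B_\gamma=c_\gamma d$ for some $c_\gamma>0$. Theorem 3.3 gives $R(h)\ge\cosh(c_\gamma d/2)$, proving Theorem 3.4(3). Accuracy and consistency can thus be incompatible for every algorithm.

**The square in Theorem 3.2 is necessary.** The power $\delta^{-2}$ is known to be needed for general corona data (see Treil, 2002). We show that it is also needed for data arising from metrics.

Fix $\kappa>1$ and $\psi_1=1$. Temporarily let $\psi_2$ equal $\kappa$ on the right half of the circle and $1/\kappa$ on the left half. Let $R$ be the supremum over $\ell_2^+$ of the quotient in Eqn 10 at $\theta=(1/2,1/2)$. Lemma A.2 needs no smoothness. Applied with $K_h=\ell_2^+$, it gives $M\in H^\infty$ such that
$$(1+\kappa)\big(|M|^2+|1-M|^2/\kappa\big)\le R\quad\text{a.e. on the right half},$$
$$(1+\kappa)\big(|M|^2/\kappa+|1-M|^2\big)\le R\quad\text{a.e. on the left half}.$$

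Map the disc conformally onto a vertical strip, sending the half circles to its edges. Since $M$ is bounded, Cauchy's theorem shows that its averages over two opposite edge segments of length $S$ differ by $O(1/S)$. Along a subsequence $S\to\infty$, they have a common limit $\omega$. By convexity, both inequalities hold with $\omega$ in place of $M$. Adding them and using $|\omega|^2+|1-\omega|^2\ge1/2$ gives
$$R\ge\frac{(1+\kappa)^2}{4\kappa}>\frac\kappa4 .$$

Choose a finitely supported $v$ whose quotient exceeds $\kappa/4$. Now replace $\psi_2$ by its Fejér means. These are metrics with values in $[1/\kappa,\kappa]$, and they converge almost everywhere. The spectral factors converge locally uniformly, so their coefficients converge and the quotient at $v$ eventually exceeds $\kappa/4$.

For the resulting metrics, $|\phi|\le\log\kappa$. Hence $B\le\log\kappa$ and $\Gamma^2\le e^B\le\kappa$, while $R^*>\kappa/4$. So neither the power $\Gamma^2$ in Theorem 3.2 nor the exponential $e^B$ in Theorem 3.3 can be lowered. In this example every geometric discount admits the ratio $\sqrt\kappa$, whereas some finite-horizon return requires more than $\kappa/4$.

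## 5. Conclusion

For the quadratic metrics and discount sequences of Section 2, we have characterized the asymptotic guarantees that one online predictor can offer simultaneously. The discount sequence enters only through its tail space. For the hardest sequences the question is a corona problem, and the compatibility of two metrics is decided by the mean oscillation of their log-ratio. Under convex discounting, asking for both accuracy and consistency costs at most a factor 2.

Several questions remain open. The additive term $T^{6/7}$ has not been optimized, and we do not know the best constants in Theorems 3.4(2) and 3.5. It is also unclear how much of the logarithmic factor in Theorem 3.2 is necessary. Finally, non-quadratic losses and state-dependent discounting lie outside the frequency-domain argument used here.

## A. Lemmas and Proofs

In the first two lemmas, the functions $\psi$ and $\psi_j$ need only be even, measurable, and bounded above and away from zero.

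**Lemma A.1.** *For every $v\in\ell_2^+$, we have $Q_\psi(v)=\|F_\psi^*v\|^2$.*

*Proof.* Write $F=F_\psi$. Any completion $e$ of $v$ has $(Fe)_{-i}=(F^*v)_i$ for $i\ge0$. Hence $\|e\|_\psi=\|Fe\|\ge\|F^*v\|$.

For equality, let $e'$ equal $(F^*v)_i$ at time $-i$ and zero at positive times. Then $e=F^{-1}e'$ satisfies $e_{-i}=((F^{-1})^*F^*v)_i=v_i$ and $\|e\|_\psi=\|F^*v\|$. □

The next proof uses the commutant lifting theorem (Sz.-Nagy & Foias, 1970) in the following form. Let $K'$ be a closed subspace of $(\ell_2^+)^m$ invariant under the backward shift. Let $X:K'\to\ell_2^+$ be a linear contraction commuting with that shift. Then there are $g_j\in H^\infty$ with $\sum_j|g_j|^2\le1$ such that $X(v^1,\dots,v^m)=\sum_jg_j^*v^j$ on $K'$.

**Lemma A.2.** *If Eqn 3 holds for a strictly positive $\theta$, then Eqn 6 has a solution with real coefficients, and $(1-\sum_jM_j)^*$ vanishes on $K_h$.*

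*Proof.* Let $f_j=\sqrt{\alpha_j\theta_j}\,F_j/F_\theta$. For $u\in K_h$, apply Eqn 3 to $v=(1/F_\theta)^*u\in K_h$. By Lemma A.1,
$$\|u\|^2\le\sum_j\|f_j^*u\|^2 .$$
Thus $K'=\{(f_1^*u,\dots,f_m^*u):u\in K_h\}$ is closed, and the map sending this tuple to $u$ is a well-defined contraction. The space is invariant under the backward shift, and the map commutes with it.

Commutant lifting gives $g_j$ with $\sum_j|g_j|^2\le1$ and $\sum_jg_j^*f_j^*u=u$ on $K_h$. The filters $M_j=f_jg_j$ have the required annihilation property, and
$$\sum_j\frac{|M_j|^2}{\alpha_j\theta_j\psi_j}=\frac{\sum_j|g_j|^2}{\psi_\theta}\le\frac1{\psi_\theta}.$$

Finally, average $M_j(z)$ with $\overline{M_j(\bar z)}$ to make its coefficients real. The inequality survives by convexity and evenness. The annihilation property survives because $K_h$ is spanned by real sequences. □

**Lemma A.3.** *Let $\tilde M_j$ be the Fejér means of a solution of Eqn 6 with real coefficients. Uniformly in $\theta$:*

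1. $\displaystyle\sum_j\frac{|\tilde M_j|^2}{\alpha_j\theta_j\psi_j}\le\frac{1+O(n^{-1/2})}{\psi_\theta}$.
2. $\sum_{i\ge0}|c_i|=O(n^{-1/2})$.

*Proof.* 1. Metrics are positive and Lipschitz. So for some $C$ and all $|s|\le\pi$, we have $\psi_j(\zeta e^{\mathrm is})\le(1+C|s|)\psi_j(\zeta)$. The same constant works for every $\psi_\theta$. Now $\tilde M_j$ is the average of rotations of $M_j$ against the probability density $\Phi_n$. By Jensen's inequality and Eqn 6, the left side at $\zeta$ is at most
$$\frac1{\psi_\theta(\zeta)}\int_{-\pi}^{\pi}(1+C|s|)^2\,\Phi_n(e^{\mathrm is})\,\frac{ds}{2\pi}.$$
The bound $\Phi_n(e^{\mathrm is})\le\min\{n,\pi^2/(ns^2)\}$ shows that the integral is $1+O(\log(2n)/n)$.

2. Let $N=1-\sum_jM_j$. Since $|M_j|^2\le\alpha_j$, we have $\|N\|=O(1)$. The identity $N^*h=0$ gives, for $i\ge0$,
$$c_i=-\sum_{l\ge1}\min\{l/n,1\}\,N_l\,h_{i+l}.$$
The moment condition on $h$ implies $\sum_{i\ge0}|h_{i+l}|=O(1/l)$. By Cauchy–Schwarz,
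$$\sum_{i\ge0}|c_i|\le O(1)\,\|N\|\Big(\sum_{l\ge1}\min\{1/n,1/l\}^2\Big)^{1/2}=O(n^{-1/2}).\qquad\square$$

**Lemma A.4.** *Let $e$ be supported on consecutive blocks $I_1,\dots,I_J$. Suppose that $e$ and sequences $e^1,\dots,e^J$ have entries bounded by $E$, and that $\|e^b-e\mathbf 1_{I_b}\|_1\le D$ for every $b$. Then, for any metric $\psi$,*
$$\Big|\,\|e\|_\psi^2-\sum_b\|e^b\|_\psi^2\Big|\le JE^2\sum_i|i||\hat\psi_i|+2JED\sum_i|\hat\psi_i| .$$

*Proof.* At most $J|i|$ pairs $(s,t)$ with $t-s=i$ lie in different blocks. So the first term bounds the difference between $\|e\|_\psi^2$ and $\sum_b\|e\mathbf 1_{I_b}\|_\psi^2$. For real sequences $a$ and $a'$,
$$\|a\|_\psi^2-\|a'\|_\psi^2=\sum_{s,t}\hat\psi_{t-s}(a-a')_s(a+a')_t .$$
Applying this to $e^b$ and $e\mathbf 1_{I_b}$ and summing over $b$ gives the second term. □
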